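\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title{Arbitrarily Small Bets Give Fair Randomness\\
in Every Nash Equilibrium with Independent Private Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much money it takes to make selfish agents produce fair public
randomness when they have a stake in the result. Earlier incentive-based
designs protect a stake with bets or deposits that grow with it. We construct a
finite, deterministic contract that takes no deposits and pays out an
arbitrarily small amount, yet whose output is an exactly uniform bit string in
\emph{every} Bayes--Nash equilibrium. The output is also independent of each
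agent's private information. The same contract works for all preferences over
the output, however strong, even if all agents want the same result. It need
not know who is behind its pseudonyms, as long as there are at least two
different owners. We assume simultaneous messages, risk-neutral agents with
independent private values, and no correlation device or side contracts. Under
these assumptions, a trusted draw of random bits at the end of a finite game
with public moves can be handed to the players without changing the
equilibrium play of that game.
\end{abstract}

\section{Introduction}

A smart contract is deterministic. Any coin it tosses must be computed from
messages, and the senders of those messages may care how the coin lands. The
usual remedy is to assume that one sender is honest. Kraft \cite{kraft}
proposed to rely on incentives instead: if users can bet against the miner who
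produces the coin, then a biased coin costs the miner money. He proved that
this makes a single event nearly fair in equilibrium, provided that the bets
are large enough to offset the miner's stake in it.

Such a proviso looks unavoidable, and later designs \cite{cgp,evr} have it as
well. If everyone who helps to produce a coin gains a million from heads, it is
hard to see how one cent could change the result. The proviso is also difficult
to meet. Anybody can build a game on a public source of randomness, so the
designer of the source knows no bound on the stakes.

In this paper, we show that no such proviso is needed for fairness in every
Nash equilibrium. For all $b,n\ge1$ and $\delta>0$, we construct a contract
with $n+1$ pseudonymous \emph{seats} that outputs $b$ bits in $b$ rounds of
simultaneous messages. Its payments are non-negative and add up to at most
$\delta$. Suppose that the seats are divided in any way among at least two
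risk-neutral agents, whose values for the $2^b$ outputs are arbitrary, private
and independent across agents. Then \textbf{the output is exactly uniform in
every equilibrium}, and it is independent of each agent's private information.
(The main result is Theorem~\ref{thm:main}.)

Kraft asked for an analysis with many agents, many events and unknown stakes,
and suggested separating randomness from mining. Our contract takes that last
step and then handles the other three at once, with no residual bias. The
important change is that the money needed no longer depends on the stakes. The
main idea is to let one seat submit two coins while another seat selects one of
them. The selected coin gives the output, and the \emph{discarded} coin settles
a tiny bet.

The result concerns exact equilibria with independent play, the solution
concept of \cite{kraft}. It does not protect against agents who use a mediator,
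sign side contracts, or ignore the small payments altogether. Also, the
messages are exponentially long in the number of seats.

Sections~\ref{sec:background} and~\ref{sec:earlier} review the background and
earlier work. Section~\ref{sec:idea} describes the contract informally.
Section~\ref{sec:analysis} contains the proofs, the application to games that
end in a random draw (Theorem~\ref{thm:games}), and examples that mark the
limits of the result.

\section{Background}\label{sec:background}

For our purposes, a \emph{contract} is a public deterministic program that
receives messages, computes an output and makes payments. A contract whose
output is meant to be random is called a \emph{beacon}; see \cite{sok} for a
survey. A contract sees only pseudonyms, and one agent may control many of
them.

A beacon that combines contributions from several parties has to solve two
separate problems. The first is \emph{simultaneity}: nobody should be able to
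choose or withdraw a contribution after seeing the others. This is a
cryptographic problem. It is addressed, for instance, by timed commitments
\cite{timed}, which can be opened without the help of the sender.

The second problem is that somebody has to contribute a value that really is
random. Perfect simultaneity does not prevent all parties from sending values
that they know will produce their favourite output. No audit of the messages
can rule this out, since any value could have been drawn at random. We assume
that the first problem is solved and study the second.

\section{Randomness from Incentives}\label{sec:earlier}

\subsection{Block Hashes and Betting}

A miner can bias a block hash by discarding blocks, at the price of his block
reward \cite{bcg,bgz}. In Kraft's game \cite{kraft}, the miner gains a known
amount $R_w$ from an event of probability $p$, and a user can bet on that event
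at a house edge $\epsilon$. If the maximal bet is large enough relative to
$R_w$, the event has probability between $p$ and $(p+\epsilon)/(1+\epsilon)$ in
every equilibrium. For a fixed maximal bet and large $R_w$, Kraft shows that
the miner forces the event.

\subsection{Sums of Shares}

In the classical way to toss a coin jointly, each agent sends a share from a
finite abelian group and the output is the sum \cite{ams,blum}. Chatterjee,
Goharshady and Pourdamghani \cite{cgp} reward the shares through a cyclic
zero-sum game whose only quasi-strong equilibrium is uniform play; see also
\cite{cai}. The payoffs of that game do not include stakes in the output.
Instead, the client names a bound on the stakes, and each participant deposits
that amount. Yakira, Asayag, Grayevsky and Keidar \cite{evr} model both stakes
and side contracts. They obtain a coalition-proof honest equilibrium when
illicit profits are below one third of the total deposit.

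For a plain sum of shares, no choice of small payments can work. Consider one
simultaneous round in which each agent sends a share and a side message from a
finite set, and is paid an amount in $[0,\delta]$. Let all agents gain
$R\ge\delta$ from one particular output. Fix shares that produce it, and let
the side messages form an equilibrium of the game with those shares fixed.
Changing a share loses $R$ and gains at most $\delta$. Hence we have an
equilibrium of the whole game with a constant output. To do better, we must
change the output rule.

\subsection{Lotteries in Mechanism Design}

Walsh \cite{walsh} replaces the lotteries of several mechanisms by sums of
shares. This preserves the intended equilibrium, but he notes that agents with
a common favourite outcome also have pure equilibria. Chen, He, Li and Sun
\cite{chls} turn stochastic mechanisms into deterministic ones with the same
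interim payoffs. They use independent atomless types with a known distribution,
and their result concerns the truthful equilibrium. Small fines are a standard
tool for removing unwanted equilibria, following Abreu and Matsushima
\cite{am}. That method relies on lotteries run by the designer, which are
exactly what we lack.

\section{Betting on the Discarded Coin}\label{sec:idea}

Let us first describe the contract for one bit and two seats. Bits are written
as signs, with $+1$ for heads.

\begin{description}
\item[The challenger] submits two coins $y_1,y_2\in\{\pm1\}$.
\item[The dealer] simultaneously submits an index $\alpha\in\{1,2\}$ and a sign
$s\in\{\pm1\}$.
\end{description}

The output is $sy_\alpha$. The other coin decides a bet of size $\eta>0$. If
$\alpha=1$, the dealer wins when $sy_2=-1$. If $\alpha=2$, he wins when
$sy_1=+1$.

Suppose that both agents want heads and agree on messages that produce it. If
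the challenger is losing the bet, she can flip the discarded coin. If the
dealer is losing, he can select the other coin and adjust $s$. In both cases
the output is still heads, but the bet changes hands. These deviations do not
put the stake at risk, so its size is irrelevant. The eight pairs of messages
that give heads form a cycle, and the agents chase each other around it. The
same is true for tails. We will see that a deviation of this kind also exists
against every biased pair of mixed strategies.

Cyclic games are familiar from Shapley \cite{shapley}, and the rewards in
\cite{cgp} also go to whoever is ahead on a cycle. There, a move along the
cycle changes the player's bit, whereas here it can leave the output unchanged.
A further source of intuition is index theory. An attracting circle of
equilibria has index zero \cite{dr}, and components of index zero need not
survive small perturbations \cite{gw}. Our proofs do not use these results.

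The full contract has three more ingredients. \emph{Guesses} about the
opponent's message prevent an agent from steering the coin according to a
secret preference. \emph{Tables} of coins, indexed by the dealer's choices for
earlier seats, reduce the game with many owners to the game with two. Finally,
rewarded \emph{lists} make the agents disclose which seats they own, so that
the bet is settled between two different owners. The lists do not enter the
output, which is why small rewards suffice for them.

\subsection{Assumptions}

The messages of a round are chosen simultaneously and then published. They
cannot be censored, withdrawn or verifiably disclosed in advance. A missing or
invalid message is replaced by a fixed default, so silence is just one of the
possible moves.

The ownership of the seats is a fixed part of the game, but the contract does
not know it. Each agent maximises the expected sum of his value for the output
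and the payments to his seats. He knows his own values, and his private
information and randomisation are independent of those of the other agents. A
group that pools its information and money counts as one agent.

\subsection{Remarks on Implementation}

Additional seats make it less likely that one agent owns them all. If the $n+1$
seats are assigned independently, and nobody gets a given seat with probability
above $q$, this happens with probability at most $q^n$. The longest message has
$2^{n+1}+O(n)$ bits per round, so $n$ has to be moderate.

We treat simultaneity as ideal. An implementation by delay-based cryptography
has economic limits of its own \cite{shang}, which our results do not remove.

\section{Game-Theoretic Analysis}\label{sec:analysis}

\subsection{Basic Setting}

The seats $0,\dots,n$ are partitioned among at least two agents, each of whom
owns at least one seat. Agent $a$ privately knows his \emph{type} $\theta_a$, a
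random element of an arbitrary measurable space. The types are independent. His
value for the output $\omega\in\{\pm1\}^b$ is a measurable function
$u_a(\theta_a,\omega)\in\R$, on which we impose no bound.

A \emph{staged game} has finitely many stages. In each of them, the agents
simultaneously choose messages from finite sets, and these messages become
public. A \emph{plan} specifies an agent's message after every history. There
are finitely many plans.

\begin{definition}\label{def:eq}
An \emph{equilibrium} is a family of random plans $\sigma_a$ such that the
pairs $(\theta_a,\sigma_a)$ are independent across agents and, almost surely,
$\sigma_a$ maximises the expected payoff of type $\theta_a$ against the
distribution of the other agents' plans.
\end{definition}

This is Bayes--Nash equilibrium in mixed strategies, or Nash equilibrium if the
types are constant. We require nothing after histories of probability zero, so
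a statement about all equilibria also covers every refinement.

\subsection{The Game for Two Seats}

It is convenient to write the messages as vectors in the plane. Let
\[
d_0=(1,0),\quad d_1=(1,1),\quad d_2=(0,1),\quad d_3=(-1,1),\quad d_{k+4}=-d_k,
\]
with indices modulo $8$. Let $e_1=d_0$ and $e_2=d_2$. The dealer's \emph{move}
is $x=se_\alpha\in X=\{d_0,d_2,d_4,d_6\}$, and the challenger's move is
$y=(y_1,y_2)\in Y=\{d_1,d_3,d_5,d_7\}$. Let $J$ be the rotation
$J(z_1,z_2)=(-z_2,z_1)$. Then
\begin{equation}\label{eq:products}
Jd_k=d_{k+2},\qquad d_k\cdot d_{k\pm1}=1,\qquad d_k\cdot d_{k\pm2}=0,\qquad
d_k\cdot d_{k\pm3}=-1.
\end{equation}
The output is $c=x\cdot y$. The dealer wins $\eta\,x\cdot Jy$ from the bet, and
the challenger wins $-\eta\,x\cdot Jy=\eta\,y\cdot Jx$. Since
\eqref{eq:products} holds for both parities of $k$, all arguments below apply
with the roles exchanged.

For random moves, write $v=E(x)$ and $w=E(y)$. The \emph{carriers} of $v$ are
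the $d\in X$ with $d\cdot v>0$, and those of $w$ are the $d\in Y$ with
$d\cdot w>0$. Both $X$ and $Y$ consist of an orthogonal basis and its negative.
This has two consequences. A non-zero mean is a positive combination of its
carriers, which are either a single $d_k$ or a pair $d_k,d_{k+2}$. Moreover,
every carrier $d$ is played with positive probability, because no other move of
the same agent has a positive inner product with $d$.

Let $Q_k=\{pd_k+qd_{k+2}: p,q\ge0\}$. We say that a carrier $d_k$ of one
agent's mean is \emph{behind} if the other agent's mean lies in $Q_{k+1}$.

\begin{lemma}\label{lem:behind}
Unless $v=w=0$, some carrier of $v$ or of $w$ is behind.
\end{lemma}

\begin{proof}
If exactly one mean is zero, it lies in every $Q_k$, and any carrier of the
other mean is behind. So let both be non-zero. After applying a power of $J$ to
both, we may assume that the carriers of $v$ are $\{d_0\}$ or $\{d_0,d_2\}$.
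Then $v\in Q_0$.

If $d_7$ is a carrier of $w$, it is behind. Otherwise $w\in Q_1\cup Q_3$. If
$w\in Q_1$, then $d_0$ is behind. In the remaining case, $w\in Q_3$ and $d_5$
is a carrier of $w$. Now if $d_2$ is a carrier of $v$, it is behind. If it is
not, then $v$ is a positive multiple of $d_0$. Hence $v\in Q_6$, and $d_5$ is
behind.
\end{proof}

A move that is behind can be replaced without any effect on the expected
output:

\begin{lemma}\label{lem:free}
Let $z=pd_{k+1}+qd_{k+3}$ with $p,q\ge0$. Put $\lambda=(p-q)/(p+q)$, or
$\lambda=0$ if $p=q=0$. Then
\[
\lambda d_{k+2}\cdot z=d_k\cdot z
\qquad\text{and}\qquad
\lambda d_{k+2}\cdot Jz\ \ge\ d_k\cdot Jz+p+q.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:products}, $d_k\cdot z=p-q$ and $d_{k+2}\cdot z=p+q$, which gives
the equality. Since $Jz=pd_{k+3}+qd_{k+5}$, we have $d_k\cdot Jz=-(p+q)$ and
$\lambda d_{k+2}\cdot Jz=\lambda(p-q)\ge0$.
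\end{proof}

As $|\lambda|\le1$, an agent can obtain the mean $\lambda d_{k+2}$ by mixing
the moves $\pm d_{k+2}$. We call this his \emph{free deviation} from $d_k$.

Up to a constant, any value for a single bit has the form $rc$ with a
\emph{stake} $r\in\R$. The two lemmas already give a bound on the bias in which
the stakes do not appear:

\begin{proposition}\label{prop:basic}
Consider one play of the two-seat game above, with arbitrary private stakes.
Let the two agents' pairs of stake and move be independent. Suppose that,
almost surely, each agent's move is within $\varepsilon\ge0$ of the best
expected payoff for his stake. Then $|E(c)|\le\varepsilon/\eta$. In particular,
$E(c)=0$ in every equilibrium.
\end{proposition}

\begin{proof}
We have $E(c)=v\cdot w$. If this is non-zero, Lemma~\ref{lem:behind} gives a
carrier that is behind. Say it is the carrier $d_k$ of $v$, and write
$w=pd_{k+1}+qd_{k+3}$. The dealer plays $d_k$ with positive probability.
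Whatever his stake, the free deviation gains him at least $\eta(p+q)$. Thus
$|v\cdot w|\le p+q\le\varepsilon/\eta$.
\end{proof}

With private stakes, fairness on average is not enough. Let the dealer have no
stake and mix evenly between $d_0$ and $d_2$. Let the challenger's stake be
$\pm R$ with equal probability, where $R\ge\eta$, and let her play $\pm d_1$
accordingly. Then $w=0$, and this is an equilibrium. The coin looks fair to an
observer, but the challenger always gets the side she wants. Her private
information has taken the place of randomisation, as in Harsanyi's purification
\cite{harsanyi}.

To exclude this, the dealer also submits a \emph{guess} $x'\in X$, and the
challenger submits a guess $y'\in Y$. The challenger now pays the dealer
$\eta T$, where
\begin{equation}\label{eq:T}
T=x\cdot Jy+x'\cdot y-x\cdot y'\ \in[-3,3].
\end{equation}
Write $v'=E(x')$ and $w'=E(y')$. In units of $\eta$, the expected payoffs of a
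dealer and of a challenger with stake $\rho\eta$ are
\begin{align}
&\rho\,x\cdot w+x\cdot Jw+x'\cdot w-x\cdot w',\label{eq:dealer}\\
&\rho\,y\cdot v+y\cdot Jv+y'\cdot v-y\cdot v'.\label{eq:challenger}
\end{align}

\begin{proposition}\label{prop:core}
Let $(x,x')\in X^2$ and $(y,y')\in Y^2$ be random, with means $(v,v')$ and
$(w,w')$. Suppose that every value of $(x,x')$ that has positive probability
maximises \eqref{eq:dealer} for some $\rho\in\R$, which may depend on that
value. Suppose the same for $(y,y')$ and \eqref{eq:challenger}. Then
$v=w=v'=w'=0$.
\end{proposition}

\begin{proof}
Assume that $v$ and $w$ are not both zero. By Lemma~\ref{lem:behind} and
symmetry, we may take a carrier $d_k$ of $v$ with $w=pd_{k+1}+qd_{k+3}$ and
$p,q\ge0$.

The guess $y'$ maximises $y'\cdot v$ almost surely. Its inner product with each
carrier of $v$ is at most $1$. By \eqref{eq:products}, some element of $Y$ has
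inner product $1$ with all of them. Since $v$ is a positive combination of its
carriers, $y'$ must be such an element. Hence $d_k\cdot w'=1$.

Now take a value $(d_k,x')$ of positive probability and apply the free
deviation, keeping $x'$. By Lemma~\ref{lem:free}, the first term of
\eqref{eq:dealer} is unchanged for every $\rho$, and the second increases by at
least $p+q$. The third is unchanged. The fourth increases by
\[
1-\lambda\,d_{k+2}\cdot w'\ \ge\ 1-|\lambda|\ \ge\ 0.
\]
The total gain is positive if $p+q>0$. If $p+q=0$, then $\lambda=0$ and the
gain is $1$. This contradicts optimality, so $v=w=0$.

Expression \eqref{eq:dealer} has now become $-x\cdot w'$. Its maximum over $X$
is attained almost surely, so this maximum equals the mean $-v\cdot w'=0$. As
$X=-X$ spans the plane, $w'=0$. In the same way, $v'=0$.
\end{proof}

\subsection{The Game for Many Seats}

We can now define the contract. Fix $b,n\ge1$ and $\delta>0$, and let
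\begin{equation}\label{eq:eta}
\eta=\frac{\delta}{b\,(n+1)(14n+3)}.
\end{equation}
The contract runs $b$ identical \emph{rounds} one after the other. Its output
$\omega=(c_1,\dots,c_b)$ consists of their bits.

\subsubsection{Messages and Output of a Round}

Seat $0$ is the dealer. It submits a path $\alpha\in\{1,2\}^n$, a sign $s_0$
and a guess $x'\in X$. Each seat $j\ge1$ submits two tables
\[
y_j,\ y_j'\colon\{1,2\}^{j-1}\to Y.
\]
In addition, each seat $j\ge0$ submits a list
$L_j\subseteq\{0,\dots,n\}\setminus\{j\}$. The list is \emph{truthful} if it
consists of exactly the other seats with the same owner.

For $j\ge1$, write $\alpha_{<j}=(\alpha_1,\dots,\alpha_{j-1})$ and let $s_j$ be
coordinate $\alpha_j$ of $y_j(\alpha_{<j})$. The bit of the round is
\[
c=s_0s_1\cdots s_n.
\]

\subsubsection{Payments of a Round}

\begin{description}
\item[Base reward.] Every seat receives $3\eta$.

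\item[List rewards.] For every ordered pair $(j,l)$ of distinct seats, seat $l$
receives $14\eta$ if $l\in L_j$. Otherwise, seat $j$ receives $7\eta$.

\item[The bet.] Let $S=L_0\cup\{0\}$. If $S$ contains all seats, there is no
bet. Otherwise, the challenger is the largest seat $i\notin S$. With
$S'=L_i\cap\{1,\dots,i-1\}$, put
\begin{equation}\label{eq:effective}
x=\Bigl(\prod_{j\in S}s_j\Bigr)e_{\alpha_i},\qquad
y=\Bigl(\prod_{j\in S'}s_j\Bigr)y_i(\alpha_{<i}),\qquad
y'=y_i'(\alpha_{<i}).
\end{equation}
Seat $i$ pays $\eta T$ to seat $0$, where $T$ is given by \eqref{eq:T}.
\end{description}

The base reward covers any loss from the bet, so no deposit is needed. A round
pays at most $(n+1)(14n+3)\eta$ in total. By \eqref{eq:eta}, the whole contract
pays at most $\delta$.

Let $G_a$ be the sum of agent $a$'s base and list rewards in a round in which
all lists are truthful. Let $A$ be the owner of seat $0$, and let $B$ be the
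owner of the largest seat that $A$ does not own. With truthful lists, the bet
is between $A$ and $B$.

\subsection{Equilibria of a Single Round}

\begin{lemma}\label{lem:lists}
Fix any messages in a round. If an agent's lists are not all truthful, then
making them truthful leaves $c$ unchanged and strictly increases his payment.
\end{lemma}

\begin{proof}
The lists do not enter $c$. Listing one of his own seats earns the agent
$14\eta$ instead of $7\eta$. Omitting somebody else's seat earns him $7\eta$
instead of nothing. So each corrected entry gains $7\eta$. His net income from
the bet lies in $[-3\eta,3\eta]$ both before and after the correction, and thus
falls by at most $6\eta$.
\end{proof}

An agent \emph{plays uniformly} if he submits truthful lists and chooses all
other entries of his messages uniformly and independently.

\begin{lemma}\label{lem:uniform}
\begin{enumerate}
\item[(i)] If agent $a$ plays uniformly, then $E(c)=0$ and his expected payment
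is at least $G_a$, whatever messages the others send.
\item[(ii)] If all agents other than $a$ play uniformly, then every message of
$a$ gives $E(c)=0$ and an expected payment of at most $G_a$. Equality holds if
his lists are truthful.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), fix the messages of the others and condition on $\alpha$. The sign
$s_j$ of a seat owned by $a$ is uniform and independent of all other signs, so
$E(c)=0$. False lists of other agents can only increase $a$'s list rewards.

It remains to show that $E(T)=0$ if $a$ takes part in the bet. The lists are
not random, so $S$, $i$ and $S'$ are fixed. Suppose that $a$ owns seat $0$.
Then $x$ contains the uniform factor $s_0$, the guess $x'$ is uniform, and both
$s_0$ and $x'$ are independent of all other quantities in \eqref{eq:effective}.
Suppose instead that $a$ owns seat $i$. Since $i\notin S\cup S'$, both $y$ and
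$y'$ are uniform given $(x,x')$. In either case, each term of \eqref{eq:T} has
mean zero.

For (ii), we get $E(c)=0$ by applying (i) to another agent. If $a$'s lists are
truthful, the bet is between the distinct agents $A$ and $B$. At least one of
them plays uniformly, so $E(T)=0$ as just shown, and $a$ expects $G_a$. By
Lemma~\ref{lem:lists}, other lists give less.
\end{proof}

The next result shows the purpose of the tables. For each initial part of the
dealer's path, $A$ and $B$ play a separate copy of the two-seat game. The
remaining agents only rescale the stakes in that copy, and the stakes do not
matter.

\begin{proposition}\label{prop:round}
Consider a single round in which agent $a$ receives $r_a(\theta_a)\,c$ plus his
payment, for arbitrary real stakes $r_a(\theta_a)$. In every equilibrium:
\begin{enumerate}
\item[(i)] The bit $c$ has mean zero given the types and messages of all agents
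other than $A$. The same is true with $B$ in place of $A$.
\item[(ii)] Given his own type and message, each agent $a$ assigns mean zero to
$c$ and expects the payment $G_a$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lists}, all lists are truthful almost surely. Thus $i$ is
fixed, $S$ is the set of $A$'s seats, and $S'\cup\{i\}$ is the set of $B$'s
seats. The seats of all remaining agents lie in $\{1,\dots,i-1\}$.

Fix $\pi\in\{1,2\}^{i-1}$ with $P(\alpha_{<i}=\pi)>0$. The signs
$s_1,\dots,s_{i-1}$ depend on the path only through this prefix. Let $z_\pi$ be
the product of the remaining agents' signs along $\pi$, with $z_\pi=1$ if there
are no such agents. Let $y_\pi$ and $y'_\pi$ be the vectors $y$ and $y'$ of
\eqref{eq:effective}, evaluated along $\pi$. Then $(\alpha,x,x')$ is a function
of $A$'s message, $(y_\pi,y'_\pi)$ is a function of $B$'s message, and $z_\pi$
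is a function of the other messages. These three are therefore independent. On
the event $\alpha_{<i}=\pi$,
\begin{equation}\label{eq:factor}
c=z_\pi\,(x\cdot y_\pi).
\end{equation}
Let $\kappa=E(z_\pi)$. Let $v,v'$ be the means of $x,x'$ given
$\alpha_{<i}=\pi$, and let $w,w'$ be the means of $y_\pi,y'_\pi$.

Agent $A$ can keep the prefix $\pi$ and obtain any $(x,x')\in X^2$. He chooses
the axis of $x$ through $\alpha_i$, and then its sign through $s_0$, as he
knows all other factors of $x$. His expected payoff is $G_A$ plus $\eta$ times
\eqref{eq:dealer}, with $\rho=\kappa r_A/\eta$.

Agent $B$ can obtain any $(y_\pi,y'_\pi)\in Y^2$ by changing only the entries
$y_i(\pi)$ and $y_i'(\pi)$. This has no effect when the prefix differs from
$\pi$. The part of her expected payoff that depends on these entries is
$\eta P(\alpha_{<i}=\pi)$ times \eqref{eq:challenger}, with
$\rho=\kappa r_B/\eta$.

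Both agents play best replies, so Proposition~\ref{prop:core} gives
$v=w=v'=w'=0$. This holds for every prefix of positive probability. Averaging
\eqref{eq:factor} over $A$'s message alone, or over $B$'s message alone, now
gives zero. This proves (i), and with it the first claim of (ii). Averaging
\eqref{eq:T} in either of these two ways also gives zero, which proves the
second claim.
\end{proof}

\subsection{Equilibria of the Full Game}

With several rounds, the agents might try to sustain a biased bit by
threatening to punish a deviation later. Such threats fail even if they are not
required to be credible. On the equilibrium path, the last round is worth
exactly its fair value to every agent. Off the path, every agent can secure
that value alone.

For a set $K$ of agents, let $\theta_K$ denote the tuple of their types. We
call $K$ \emph{admissible} if it does not contain both $A$ and $B$. In
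particular, every single agent forms an admissible set.

\begin{lemma}\label{lem:last}
Let $\Gamma$ be a staged game whose last stage is a round with bit $c$. Let
agent $a$ receive $U_a(\theta_a,h,c)$ plus his payment from that round, where
$h$ is the history before it. Let $\Gamma'$ be the game without the last stage
and with payoffs
\[
\bar U_a(\theta_a,h)=\tfrac12\bigl(U_a(\theta_a,h,1)+U_a(\theta_a,h,-1)\bigr).
\]
\begin{enumerate}
\item[(i)] In every equilibrium of $\Gamma$, we have $E(c\mid h,\theta_K)=0$
for all admissible $K$. The plans restricted to $\Gamma'$ form an equilibrium
of $\Gamma'$. Given his type and plan, agent $a$ expects exactly $G_a$ more in
$\Gamma$ than in $\Gamma'$.
\item[(ii)] Every equilibrium of $\Gamma'$, followed by uniform play after
every history, is an equilibrium of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U_a=\bar U_a+r_a(\theta_a,h)\,c$. For (i), fix a history $h$ of positive
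probability. Let $F_a$ be the event that $\sigma_a$ prescribes $a$'s messages
along $h$. The history occurs exactly on $\bigcap_aF_a$. Hence the pairs
$(\theta_a,\sigma_a)$ remain independent conditional on $h$.

On $F_a$, the payoff from the message $\sigma_a(h)$ enters $a$'s expected
payoff with the positive weight $\prod_{a'\ne a}P(F_{a'})$. Changing this
message affects nothing else. So, conditional on $h$, the last messages form an
equilibrium of a single round with stakes $r_a(\theta_a,h)$.
Proposition~\ref{prop:round}(i) gives $E(c\mid h,\theta_K)=0$.

Let $W_a(\theta_a,\tau)$ be the expected payoff in $\Gamma'$ of a plan $\tau$
against the others' restricted plans, and let $\sigma_a'$ be the restriction of
$\sigma_a$. As there are finitely many plans, the realised plan $\sigma_a$
almost surely has positive probability. So do all histories that it reaches
with positive probability. By Proposition~\ref{prop:round}(ii), its expected
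payoff in $\Gamma$ is therefore exactly $W_a(\theta_a,\sigma'_a)+G_a$.

On the other hand, $a$ can follow any plan $\tau$ and then play uniformly. By
Lemma~\ref{lem:uniform}(i), this yields at least $W_a(\theta_a,\tau)+G_a$, even
if $\tau$ leaves the equilibrium path. Optimality of $\sigma_a$ thus gives
$W_a(\theta_a,\sigma_a')\ge W_a(\theta_a,\tau)$ for all $\tau$. This completes
the proof of (i).

For (ii), let the others play uniformly in the last round. By
Lemma~\ref{lem:uniform}(ii), a plan of $a$ with restriction $\tau$ yields at
most $W_a(\theta_a,\tau)+G_a$, with equality if its last lists are truthful. So
an optimal $\tau$ followed by any realisation of uniform play is optimal.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{thm:main}
Let $b,n\ge1$ and $\delta>0$. The contract defined above depends only on these
three numbers, and it makes non-negative payments of at most $\delta$ in total.
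For every division of the seats among at least two risk-neutral agents, all
independent types $\theta_a$ and all real values $u_a(\theta_a,\omega)$, the
following holds in the sense of Definition~\ref{def:eq}:
\begin{enumerate}
\item[(i)] Uniform play in all rounds is an equilibrium.
\item[(ii)] In every equilibrium, $\omega$ is uniformly distributed on
$\{\pm1\}^b$. It is independent of each agent's type, and more generally of
$\theta_K$ for every admissible $K$.
\item[(iii)] In every equilibrium, the expected payoff of agent $a$ given his
type is almost surely
\[
2^{-b}\sum_\omega u_a(\theta_a,\omega)+bG_a.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on the payments were checked after the definition of the contract.
For $0\le t\le b$, let $\Gamma_t$ consist of the first $t$ rounds. In it, agent
$a$ receives his payments from those rounds plus
\[
2^{-(b-t)}\sum_{c_{t+1},\dots,c_b}u_a(\theta_a,c_1,\dots,c_b).
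\]
Then $\Gamma_b$ is the full game, and $\Gamma_0$ has no moves. For $t\ge1$,
Lemma~\ref{lem:last} applies with $\Gamma=\Gamma_t$ and $\Gamma'=\Gamma_{t-1}$.
Its second part gives (i) by induction on $t$.

By its first part, an equilibrium of $\Gamma_b$ restricts to an equilibrium of
every $\Gamma_t$. Hence $E(c_t\mid h_{t-1},\theta_K)=0$, where $h_{t-1}$ is the
history before round $t$. Since this history determines $c_1,\dots,c_{t-1}$,
every string has probability $2^{-b}$ given $\theta_K$. This is (ii). Each of
the $b$ restrictions lowers the expected payoff by exactly $G_a$, which gives
(iii).
\end{proof}

In a blockchain game, the agents act before the draw, for instance by choosing
lottery numbers. They might hope to coordinate these actions with a biased draw
later on. The same argument excludes this.

\begin{theorem}\label{thm:games}
Let agents as in Theorem~\ref{thm:main}, each owning at least one seat, play a
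staged game with final history $m$. Let their payoffs be
$u_a(\theta_a,m,\omega)$, where $\omega\in\{\pm1\}^b$ is drawn afterwards. In
the \emph{ideal game}, a trusted source draws $\omega$ uniformly and
independently. In the \emph{real game}, the agents produce $\omega$ with our
contract and also receive its payments.

Then the equilibria of the ideal game are exactly the restrictions of the
equilibria of the real game to the stages before the draw. In every equilibrium
of the real game, $\omega$ is uniform and independent of $(m,\theta_K)$ for
every admissible $K$. Given his type, agent $a$ expects his payoff in the
corresponding ideal equilibrium plus $bG_a$.
\end{theorem}

\begin{proof}
Define $\Gamma_t$ as in the previous proof, with the given stages placed before
the first round. Now $\Gamma_b$ is the real game and $\Gamma_0$ is the ideal
game. Applying Lemma~\ref{lem:last}(i) $b$ times shows that every real
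equilibrium restricts to an ideal one, with the stated payoffs. The claim about
$\omega$ follows as before, because each $h_{t-1}$ contains $m$. Applying
Lemma~\ref{lem:last}(ii) $b$ times extends every ideal equilibrium to a real
one.
\end{proof}

If the designer knows who owns the seats, as is usual in mechanism design, he
can fill in the truthful lists himself and drop the base and list rewards. All
proofs then apply with $G_a=0$. Thus, for two or more risk-neutral agents with
independent private values, every finite mechanism that ends with $b$ fair coin
tosses has a deterministic version with the same equilibrium messages and the
same expected payoffs for all types. The only addition is a transfer of at most
$\delta$ between two agents. The construction depends neither on the values nor
on their distribution.

\subsection{Limits of the Result}

Some money and two owners are necessary for any deterministic contract. Suppose
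that all agents have the same favourite among the attainable outputs. Without
payments, any pure plans that produce it form an equilibrium. With payments in
$[0,\delta]$, a sole owner chooses this output once he prefers it by more than
$\delta$.

With payments in $[0,\delta]$, the same pure plans are also within $\delta$ of
a best reply for everybody. So no such contract is fair for agents who
disregard gains of size $\delta$. Proposition~\ref{prop:basic} gives a
guarantee for smaller tolerances, but only for the average bias of the basic
two-seat game.

The output cannot be required to be independent of all types together. Each
type may contain the random choices that the agent is going to use, and then
$\omega$ is a function of the types.

Finally, our contract does need independent play. Take $n=b=1$, and give both
agents a stake $r\ge6\eta$. A mediator draws $(x,y)$ uniformly from the eight
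pairs with $x\cdot y=1$ and tells each agent only his own move. The agents
follow this advice, submit truthful lists and guess $x'=x$ and $y'=y$, which is
optimal. Any other move lowers the mean of $c$ from $1$ to at most $0$, and
gains at most $6\eta$ in the bet. This is a correlated equilibrium in which the
coin always shows heads. Two agents can emulate such a mediator
cryptographically \cite{dhr}, so the restriction matters in practice.

\section{Conclusion}

Bets can make selfish agents produce fair randomness without outweighing their
stakes. With a suitable output rule, every biased pattern of independent play
leaves someone a deviation that does not change the distribution of the output,
and any positive bet makes that deviation profitable. Given simultaneous
messages and at least two risk-neutral owners with independent private values,
this yields exactly uniform bits in every equilibrium. So a beacon that relies
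on large collateral has to justify it by other threats, such as correlation,
side contracts, aborts or inattention. By the same token, fairness in all Nash
equilibria does not by itself show that a beacon resists those threats.

Two questions remain open. The first concerns efficiency: we do not know
whether a constant number of simultaneous rounds, with messages of length
polynomial in $b$ and $n$, can give the same guarantee. The second concerns
other distributions. Theorem~\ref{thm:main} gives every finite lottery with
dyadic probabilities exactly, and every other finite lottery up to an
arbitrarily small error that does not depend on the stakes. We do not know
whether one finite contract with bounded payments can produce the probability
$1/3$ exactly for all stakes.

\end{document}
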